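# Transport-based Mechanism Design: Truthful Profit Covers the First-Best Surplus of a Random 19% Submarket under Log-Concave Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound what hidden information costs a profit-maximizing platform. There are any number of players, with multidimensional types and valuations that are affine in those types. The feasible set is any compact set containing the null allocation, and the platform's cost is any continuous function of the allocation that vanishes there. The type profile has a log-concave density, and may be correlated across items and players. We prove that a deterministic, **dominant-strategy truthful** and ex post individually rational mechanism earns, in expectation, at least the **entire first-best surplus** of a random submarket that keeps each player independently with probability 0.19. The mechanism is an affine maximizer obtained by optimal transport. No probability above $1/e$ is possible, and Bayesian mechanisms attain $1/e$ when the players are independent. The main tool is a concavity theorem for optimal transport along the heat flow, which we derive from the degree-two Hodge–Riemann relations for simple polytopes.

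## 1 Introduction

A platform that does not know its players' types must leave them information rents. With multidimensional types these rents are rarely understood analytically, so mechanisms are often found by training. The PFM-Net paper [PFM] proposes a general model for this purpose. Players may buy or sell, values may be negative, and the platform values the joint allocation in an arbitrary way. That paper shows that menus with convex prices express every truthful mechanism, and argues against affine maximizers because they lack this expressive power. It leaves open how much either class can earn.

Existing guarantees fall into three groups. **Welfare-based guarantees** compare revenue with first-best welfare. The classical bound is $1/e$, for independent single-parameter players with monotone hazard rates in a downward-closed environment (Dhangwatnotai et al., 2010). **Simple-mechanism guarantees** approximate the optimal revenue of multi-item auctions with independent values (Yao, 2015; Cai & Zhao, 2017). **Competition-based guarantees** count the extra bidders that make up for not knowing the prior (Bulow & Klemperer, 1996; Eden et al., 2017).

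These results concern markets in which one player can be turned away without disturbing the others. This fails when a trade needs both sides or a project needs several partners. No constant fraction of the first-best surplus can then be guaranteed, as Proposition 3.4 shows. A general theorem needs a different benchmark.

**Our Contributions** We measure the cost of hidden information in players. For jointly log-concave types, a truthful platform earns at least as much as a fully informed platform that meets each player with probability 0.19 and keeps all the surplus (Theorem 3.1). This rate does not depend on the number of players, the dimension, the feasible set or the costs. An affine maximizer achieves it.

We also show that the rate cannot exceed $1/e$, and that $1/e$ is the exact rate for Bayesian mechanisms with independent players. The main theorem gives constant fractions of the first-best surplus in combinatorial auctions, in submodular two-sided markets and in the quadratic market of [PFM].

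The difficulty is that screening one player changes the allocations and rents of all the others. We control the rents together through one inequality for Gaussian perturbations (Theorem 5.4). Further related works are in Appendix A.

## 2 Problem Setting

**The model** There are $n$ players. Player $i$ has a type $t_i\in\mathbb R^m$, receives $x_i\in\mathbb R^m$, and has valuation
$$v_i(x_i;t_i)=\langle t_i,x_i\rangle+c_i(x_i).$$
The platform has valuation $v_0(x)$, which is the negative of its cost. The functions $c_i$ and $v_0$ are public, continuous and zero at $0$. The profile $t$ has a log-concave density on $\mathbb R^{nm}$. Examples are nondegenerate Gaussians and uniform distributions on convex bodies. These assumptions hold throughout.

**Quasi-linear utilities** Player $i$ pays $p_i$ and has utility $v_i-p_i$. The *profit* of a mechanism is $\mathbb E[v_0(x)+\sum_i p_i]$. The *surplus* of an allocation is
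$$w(x;t)=\langle t,x\rangle+c(x),\qquad c(x)=v_0(x)+\sum_i c_i(x_i).$$

**Allocation constraints** The allocation lies in a compact set $\mathcal X\subset\mathbb R^{nm}$ containing $0$. We do not require $\mathcal X$ to be convex, a product or downward-closed. Coordinates may stand for items, bundles or other features, so complementarities are allowed.

**Truthful mechanisms** A mechanism is *truthful* if, whatever the others report, honest reporting maximizes each player's utility and makes it nonnegative. It is *Bayesian truthful* if these conditions hold in expectation over the others' honest reports and the mechanism's randomness, on type spaces of full measure.

**Our benchmark** For $S\subseteq[n]$, let $\mathcal X_S=\{x\in\mathcal X:x_i=0\text{ for all }i\notin S\}$.

**Definition 2.1** (Submarket surplus). A *$\rho$-random set* $S$ contains each player independently with probability $\rho$ and is independent of $t$. Define
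$$W(\rho)=\mathbb E\max_{x\in\mathcal X_S}w(x;t).$$

The function $W$ is nondecreasing. Its value $W(1)$ is the first-best surplus, which bounds the profit of every individually rational mechanism.

## 3 Guarantees for Truthful Mechanisms

Let $G$ be a standard normal variable. Define $z_0$ and $\rho_0$ by
$$\mathbb E[G\mid G>z_0]=\sqrt2,\qquad \rho_0=\Pr[G>z_0]\approx0.195 .$$
Since $\mathbb E[G\mid G>0.87]>1.42$, we have $\rho_0>\Pr[G>0.87]>0.19$.

**Theorem 3.1** (Main theorem). *There is a deterministic truthful affine maximizer with profit at least $W(\rho_0)\ge W(0.19)$.*

The next three results describe the limits of this guarantee.

**Theorem 3.2.** *If $t_1,\dots,t_n$ are independent, there is a Bayesian truthful mechanism with profit at least $W(1/e)$.*

**Proposition 3.3.** *There is a deterministic truthful affine maximizer with profit at least $e^{-n}W(1)$.*

**Proposition 3.4.** *For every $n$ and $\delta>0$, there is an instance with $m=1$ and independent exponential types in which $W(1)>0$, $W(\rho)=\rho^nW(1)$ for all $\rho$, and every Bayesian truthful mechanism has profit at most $(1+\delta)e^{-n}W(1)$.*

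Thus Theorem 3.2 and Proposition 3.3 are tight for every $n$. The best rate in Theorem 3.1 lies between $\rho_0$ and $1/e$. We do not determine it.

## 4 Methodology

**Mechanism representation** A *potential* for a compact set $K$ is a convex function $u:\mathbb R^{nm}\to\mathbb R$ that is bounded below and satisfies $\partial u(t)\cap K\ne\emptyset$ for every $t$. Given a potential for $\mathcal X$, let $x(t)$ be the lexicographically first point of $\partial u(t)\cap\mathcal X$. Define rents and payments by
$$r_i(t)=u(t)-\inf_{t_i'}u(t_i',t_{-i}),\qquad p_i(t)=v_i(x_i(t);t_i)-r_i(t).\tag{1}$$

The allocation $x(t)$ maximizes $\langle t,x\rangle-u^*(x)$, where $u^*$ is the convex conjugate. So (1) is an affine maximizer with unit weights, whose range is restricted to the points where $u^*$ is finite.

It also has the menu form of [PFM]. Player $i$ faces the price
$$c_i(x_i)+\sup_{t_i}\{\langle t_i,x_i\rangle-r_i(t_i,t_{-i})\}.$$
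The second term is convex and vanishes at $x_i=0$.

**The transport mechanism** Draw $t$ and a $\rho_0$-random set $S$. Let $\xi$ be the lexicographically first maximizer of $w(\cdot;t)$ on $\mathcal X_S$. We choose $u$ so that $\nabla u(t)$ has the same distribution as $\xi$. In other words, $\nabla u$ is the optimal transport map of Brenier (1991) from the prior to the law of $\xi$.

The mechanism discards nobody at random. The submarket determines how often each allocation is used, and the transport determines which type profiles receive it. Expected costs therefore equal those of the submarket. We must show that the better matching of types to allocations pays for all the rents.

**A convex objective** When $\mathcal X$ is finite, the construction gives $u(t)=\max_x(\langle t,x\rangle-\lambda_x)$, with $x$ ranging over the support of $\xi$. The vector $\lambda$ minimizes the convex function
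$$\lambda\mapsto\mathbb E\max_x(\langle t,x\rangle-\lambda_x)+\mathbb E\lambda_\xi .$$
Every $\lambda$ gives a feasible truthful mechanism, so no penalty terms are needed.

## 5 Justification of the Transport Mechanism

**Truthfulness** The following is the usual subgradient argument (Rochet, 1987).

**Lemma 5.1.** *Mechanism (1) is truthful. Its profit is $\mathbb E\,w(\nabla u(t);t)-\sum_i\mathbb E\,r_i(t)$.*

**The size of one rent** We analyze finitely many allocations first, with a little noise added.

**Definition 5.2** (Smooth choice model). A *smooth choice model* is a random vector $Y=Y^\circ+\varepsilon\zeta$ in $\mathbb R^N$. Here $Y^\circ$ is log-concave and possibly degenerate, $\zeta$ is an independent standard Gaussian vector, and $\varepsilon>0$. Put
$$\Phi(\lambda)=\mathbb E\max_a(Y_a-\lambda_a),\qquad q=-\nabla\Phi,\qquad L=\nabla^2\Phi .$$
For a probability vector $\eta$ with positive entries, put
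$$H_Y(\eta)=\min_\lambda\{\Phi(\lambda)+\langle\eta,\lambda\rangle\}.$$

The number $q_a(\lambda)$ is the probability that option $a$ is chosen at prices $\lambda$. The number $H_Y(\eta)$ is the largest expected value of a choice that uses the options with frequencies $\eta$.

**Lemma 5.3.** *Fix a smooth choice model, prices $\lambda$ and a proper subset $A\subset[N]$. There is a vector $g\ge0$, supported on $A$, such that $T:=\langle g,q(\lambda)\rangle=g^\top L(\lambda)g$ and*
$$\Phi(\lambda)-\mathbb E\max_{a\notin A}(Y_a-\lambda_a)\le T,\tag{2}$$
$$\Phi(\lambda-kg)\le\Phi(\lambda)+(e^k-1)T\qquad\text{for all }k\ge0.\tag{3}$$

When $A$ is the set of options that involve player $i$, inequality (2) bounds her rent by a quadratic form in $L$.

**Adding up the rents** A sum of such quadratic forms is the first-order effect of a Gaussian perturbation. The next theorem shows that the first-order effect bounds the full effect.

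**Theorem 5.4** (Concavity along the heat flow). *Let $Y$ be a smooth choice model, and let $Z$ be an independent centered Gaussian vector with any covariance matrix $M$. Let $\eta=q(\lambda)$. Then $\tau\mapsto H_{Y+\sqrt\tau Z}(\eta)$ is concave on $[0,\infty)$, and*
$$H_{Y+Z}(\eta)\le H_Y(\eta)+\tfrac12\operatorname{tr}(ML(\lambda)).\tag{4}$$

We apply (4) with a perturbation that is correlated with the random submarket. This gives part (a) below, which is the core of Theorem 3.1.

**Proposition 5.5** (Transport inequalities). *Let $\xi$ be a random vector, jointly distributed with $t$, with values in a compact set $K\subset\mathbb R^{nm}$.*

*(a) Suppose that $S$ is a $\rho_0$-random set and that $\xi_i=0$ whenever $i\notin S$. Then there is a potential $u$ for $K$ such that $\nabla u(t)$ has the law of $\xi$ and*
$$\mathbb E\langle t,\nabla u(t)\rangle-\sum_i\mathbb E\,r_i(t)\ge\mathbb E\langle t,\xi\rangle .$$

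*(b) Suppose that $k\ge1$ and that $\xi=0$ outside an event of probability $e^{-k}$ that is independent of $t$. Then there is a potential $u$ for $K$ such that $\nabla u(t)$ has the law of $\xi$ and*
$$\mathbb E\langle t,\nabla u(t)\rangle-k\,\mathbb E[u(t)-\inf u]\ge\mathbb E\langle t,\xi\rangle .$$

All proofs are in Appendices B and C.

## 6 Applications

To apply Theorem 3.1, one only needs to know how surplus responds to the random removal of players. Write $x_S$ for the allocation $x$ with all blocks outside $S$ set to zero.

**Corollary 6.1.** *Under the assumptions of Section 2, the profit $\Pi$ of the transport mechanism satisfies the following bounds.*

1. ***Downward-closed markets.** Suppose $x_S\in\mathcal X$ whenever $x\in\mathcal X$, and $v_0$ is additive across players. Then $\Pi\ge0.19\,W(1)$.*
2. ***Two-sided markets.** Suppose each item belongs to a seller and may be transferred to any one buyer. Let $v_0=0$, and let $x_i=0$ for a player who does not trade. Suppose that, almost surely, buyers' values are submodular in the set bought and sellers' costs are supermodular in the set sold. Then $\Pi\ge W(1)/28$.*
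3. ***Quadratic clearing costs.** Suppose $\mathcal X=[-1,1]^{nm}$, $c_i(x_i)=-\frac12\|x_i\|^2$ and $v_0(x)=-\frac12\|\sum_ix_i\|^2$. Then $\Pi\ge W(1)/10$.*
4. ***Symmetric markets.** Suppose the instance is invariant under permutations of the players. Let $W_k$ be the expected first-best surplus of $k$ fixed players. Then $\Pi\ge(1-e^{-n/1000})\,W_{\lfloor n/6\rfloor}$.*

Part 1 includes combinatorial auctions with complements. Part 3 is the market of [PFM], run for profit. In parts 1–3, restricting to affine maximizers loses at most a constant factor against any individually rational mechanism. Part 4 says that in a large symmetric market, six times as many players make up for knowing none of their types.

# APPENDIX

## A Further Related Works

**Revenue and Welfare** Kleinberg & Yuan (2013) extend the bound of Dhangwatnotai et al. (2010) to more distributions. For general feasibility constraints they obtain a ratio of order $n^{-1/2}$ under a boundedness condition. Their players are independent and single-parameter, and there are no costs. The public project in Proposition 3.4 follows the idea of Mailath & Postlewaite (1990). We know of no earlier comparison between truthful profit and a random submarket in a general multidimensional environment.

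**Two-Sided Markets** Bergemann et al. (2026) obtain half of the first-best gains from trade in multidimensional markets, using Bayesian budget-balanced mechanisms and no log-concavity. Part 2 of Corollary 6.1 assumes log-concavity and has a smaller constant. In exchange, it holds in dominant strategies and collects the guaranteed amount as profit.

**Discrete Choice** Log-concavity of choice probabilities was used by Caplin & Nalebuff (1991). The function $H_Y$ is, up to sign, the generalized entropy of Galichon & Salanié (2022). Proportional reductions of efficient quantities appear in Armstrong & Vickers (2018). Theorem 3.2 uses the distribution-preserving surrogates of Hartline et al. (2011) and Bei & Huang (2011).

**Geometry and Heat Flow** The Hodge–Riemann relations for simple polytopes are due to McMullen (1993). We use the volume-polynomial form of Timorin (1999). Our use of concavity along the heat flow is modeled on semigroup proofs of reverse logarithmic Sobolev inequalities (Bakry et al., 2014).

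## B Supplementary Lemmas

### B.1 Basic Properties of Choice Models

**Lemma B.1.** *A smooth choice model has the following properties.*

1. *$\Phi$ is convex and smooth, and its derivatives of positive order are bounded. Also $\Phi(\lambda+s\mathbf 1)=\Phi(\lambda)-s$.*
2. *Each $q_a$ is positive and log-concave. The matrix $L$ has negative off-diagonal entries, zero row sums and kernel $\mathbb R\mathbf 1$.*
3. *The minimum defining $H_Y(\eta)$ is attained exactly where $q(\lambda)=\eta$. The minimizer exists and is unique modulo $\mathbb R\mathbf 1$.*
4. *Every random index $J$ with law $\eta$ satisfies $\mathbb E\,Y_J\le H_Y(\eta)$.*

*Proof.* The function $\Phi$ is a Gaussian convolution of a convex Lipschitz function, and the shift identity is immediate. This proves part 1.

We have $q_a(\lambda)=\Pr[Y\in\lambda+C_a]$, where $C_a$ is the convex cone on which coordinate $a$ is largest. It is log-concave by Prékopa (1973). If $F_0$ is the standard normal distribution function, then
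$$q_a(\lambda)=\mathbb E\prod_{b\ne a}F_0\big((Y_a-\lambda_a-Y_b^\circ+\lambda_b)/\varepsilon\big).$$
Hence $q_a>0$ and $L_{ab}=-\partial_bq_a<0$ for $b\neq a$. The rows of $L$ sum to zero by part 1. So $L$ is the Laplacian of a complete graph with positive weights, which proves part 2.

Evaluating the maximum at an option of lowest price gives
$$\Phi(\lambda)+\langle\eta,\lambda\rangle\ge\min_a\mathbb E\,Y_a+\sum_a\eta_a\big(\lambda_a-\min_b\lambda_b\big).\tag{5}$$
The objective is therefore coercive modulo $\mathbb R\mathbf 1$. It is strictly convex there by part 2, which proves part 3. Part 4 follows from $Y_J\le\max_a(Y_a-\lambda_a)+\lambda_J$. $\square$

### B.2 The Hodge–Riemann Relations in Degree Two

**Theorem B.2** (McMullen, 1993; Timorin, 1999). *Let $Q(h)=\{y\in\mathbb R^D:\langle\nu_j,y\rangle\le h_j\text{ for all }j\}$, with $D\ge4$. Suppose $Q(h^\circ)$ is a full-dimensional polytope, and at most $D$ inequalities are tight at each of its points. Near $h^\circ$, the volume of $Q(h)$ is a homogeneous polynomial $V(h)$ of degree $D$. For every homogeneous second-order differential operator $\alpha$ with constant real coefficients,*
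$$\nabla(\alpha V)(h^\circ)=0\quad\Longrightarrow\quad(\alpha^2V)(h^\circ)\ge0 .$$

The hypothesis says that the polytope is simple, with one inequality per facet, apart from inequalities that are never tight and do not affect $V$. The usual statement reads $\ell^{D-3}\alpha V=0\Rightarrow\ell^{D-4}\alpha^2V\ge0$, where $\ell$ is the derivative along $h^\circ$. Euler's identity turns it into the form above.

### B.3 A Fourth-Order Inequality

For a symmetric matrix $M$, write $\partial_M=\sum_{a,b}M_{ab}\partial_{\lambda_a}\partial_{\lambda_b}$. Write $L^+$ for the pseudoinverse of $L$.

**Lemma B.3.** *In a smooth choice model, at every $\lambda$,*
$$\partial_M^2\Phi\le b^\top L^+b,\qquad\text{where }b=\nabla\partial_M\Phi.\tag{6}$$

*Proof.* We prove (6) for uniform distributions on polytopes and then take limits.

**Step 1: a doubled polytope.** Let $P(\beta)\subset\mathbb R^d$, $d\ge3$, be defined by linear inequalities with right-hand sides $\beta$. Suppose $P(\beta^\circ)$ is a simple $d$-polytope with one inequality per facet. Let $Y_a=\langle y_a,z\rangle$, with $z$ uniform on $P(\beta^\circ)$. Constant terms in $Y$ can be absorbed into $\lambda$. Define
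$$F(\lambda,\beta)=\int_{P(\beta)}\max_a(\langle y_a,z\rangle-\lambda_a)\,dz .$$
Then $\Phi$ is a positive multiple of $F(\cdot,\beta^\circ)$. Both sides of (6) scale linearly, so we work with $F$.

Call $\lambda^\circ$ *generic* if, at each point of each $k$-dimensional face of $P(\beta^\circ)$, at most $k+1$ of the functions $\langle y_a,z\rangle-\lambda_a^\circ$ share a value. This excludes only a subset of finitely many hyperplanes. Fix a generic $\lambda^\circ$. Adding a constant to its coordinates does not affect (6), so we may assume all these functions are negative on $P(\beta^\circ)$.

Put $D=d+1$ and consider
$$Q(\lambda,\lambda',\beta)=\Big\{(z,s):z\in P(\beta),\ \max_a(\langle y_a,z\rangle-\lambda_a)\le s\le-\max_a(\langle y_a,z\rangle-\lambda_a')\Big\}$$
near $h^\circ=(\lambda^\circ,\lambda^\circ,\beta^\circ)$. A lower and an upper bound on $s$ are never tight together. Above the relative interior of a $k$-face, at most $(d-k)+(k+1)=D$ inequalities are tight. Hence Theorem B.2 applies, with
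$$V(\lambda,\lambda',\beta)=-F(\lambda,\beta)-F(\lambda',\beta).$$
In particular, near $(\lambda^\circ,\beta^\circ)$, the function $F$ is a homogeneous polynomial of degree $D$.

**Step 2: an antisymmetric operator.** Evaluate $L=\nabla_\lambda^2F$ and $b=\nabla_\lambda\partial_MF$ at $(\lambda^\circ,\beta^\circ)$, and assume $\ker L=\mathbb R\mathbf 1$. The derivative of $F$ along $\mathbf 1$ does not depend on $\lambda$, so $b\perp\mathbf 1$. Thus $f=L^+b$ solves $Lf=b$.

Let $\partial_f$ be the $\lambda$-derivative along $f$, and let $\partial_\circ$ be the derivative along the fixed vector $(\lambda^\circ,\beta^\circ)$. Set
$$\alpha=\partial_M-\frac1{D-2}\,\partial_f\partial_\circ .$$
At the base point, a homogeneous polynomial $R$ of degree $j$ satisfies $\partial_\circ R=jR$ and $\partial_\circ^2R=j(j-1)R$. At that point we therefore have
$$\nabla_\lambda(\alpha F)=b-Lf=0,\tag{7}$$
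$$\alpha^2F=\partial_M^2F-2\,\frac{D-3}{D-2}\langle f,b\rangle+\frac{D-3}{D-2}f^\top Lf=\partial_M^2F-\frac{D-3}{D-2}\,b^\top L^+b.\tag{8}$$

Let primes denote derivatives in $\lambda'$, and define
$$\hat\alpha=\partial_M-\partial_M'-\frac1{D-2}(\partial_f-\partial_f')\,\partial_{h^\circ}.$$
This operator sends $R(\lambda,\beta)$ to $(\alpha R)(\lambda,\beta)$, and it sends $R(\lambda',\beta)$ to $-(\alpha R)(\lambda',\beta)$. Hence
$$\hat\alpha V=-(\alpha F)(\lambda,\beta)+(\alpha F)(\lambda',\beta).$$
At $h^\circ$, the gradients of $\hat\alpha V$ in $\lambda$ and $\lambda'$ vanish by (7). Its gradient in $\beta$ vanishes because the two terms cancel. This cancellation is the purpose of doubling the polytope.

Theorem B.2 now gives
$$0\le(\hat\alpha^2V)(h^\circ)=-2(\alpha^2F)(\lambda^\circ,\beta^\circ).$$
Since $b^\top L^+b\ge0$, inequality (6) follows from (8).

**Step 3: approximation.** Let $Y$ be a smooth choice model, with density $e^{-\psi}$. The uniform distribution on the convex body
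$$\{(y,s)\in\mathbb R^N\times\mathbb R^j:0\le s_l\le1-\psi(y)/j\text{ for all }l\}$$
has $y$-marginal proportional to $(1-\psi/j)_+^j$. These functions converge to $e^{-\psi}$ and are dominated by it. Every convex body can be approximated in volume by simple polytopes. So $Y$ is a weak limit of linear images $Y^j$ of uniform distributions on simple polytopes.

Let $B$ be the sum of five independent uniform vectors on $[-\sigma,\sigma]^N$, independent of everything else. Its density is $C^3$ and compactly supported. Its choice probabilities $q^B$ therefore have bounded continuous derivatives through order three. The choice probabilities of $Y^j+B$ are $\mathbb E\,q^B(\lambda-Y^j)$. Hence the function $\Phi$ of $Y^j+B$ is $C^4$, and its derivatives of orders one through four converge to those of $Y+B$.

Fix $\lambda$. Since $Y+B$ is a smooth choice model, for large $j$ the Hessian for $Y^j+B$ has kernel $\mathbb R\mathbf 1$ near $\lambda$. Moreover, $Y^j+B$ is a linear image of a uniform distribution on a product of simple polytopes, and this product is simple. Steps 1 and 2 give (6) at generic points near $\lambda$.

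The pseudoinverse is continuous on symmetric matrices with kernel $\mathbb R\mathbf 1$. So (6) holds at $\lambda$ for $Y^j+B$, and then for $Y+B$. Finally let $\sigma\to0$, using $\Phi_{Y+B}(\lambda)=\mathbb E\,\Phi_Y(\lambda-B)$ and the smoothness of $\Phi_Y$. $\square$

## C Omitted Proofs

### C.1 Proof of Lemma 5.1

Suppose player $i$ has type $t_i$ and reports $t_i'$. Put $t'=(t_i',t_{-i})$. Her utility is
$$\langle t_i-t_i',x_i(t')\rangle+r_i(t')\le r_i(t).$$
The inequality holds because $x(t')\in\partial u(t')$ and the infimum in (1) does not depend on her report. Honest reporting gives $r_i(t)\ge0$. The profit formula follows from (1), since $x(t)=\nabla u(t)$ almost surely. $\square$

### C.2 Proof of Lemma 5.3

If $A$ is empty, take $g=0$. Otherwise the principal submatrix $L_{AA}$ is positive definite by Lemma B.1. Let $g$ vanish outside $A$ and solve $(Lg)_a=q_a$ for $a\in A$. Then $g^\top Lg=\langle g,q\rangle=T$.

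The entries of $g$ on $A$ are positive. Otherwise some $a\in A$ would minimize $g$ over $[N]$, and then $q_a=\sum_{b\ne a}|L_{ab}|(g_a-g_b)\le0$.

For $a\in A$, the function $s\mapsto\log q_a(\lambda+sg)$ is concave. Its derivative at $0$ is $-(Lg)_a/q_a=-1$. So $q_a(\lambda+sg)\le e^{-s}q_a(\lambda)$ for every real $s$, and
$$-\frac d{ds}\Phi(\lambda+sg)=\langle g,q(\lambda+sg)\rangle\le e^{-s}T .$$
As $s\to\infty$, the value $\Phi(\lambda+sg)$ decreases to $\mathbb E\max_{a\notin A}(Y_a-\lambda_a)$. Integrating over $[0,\infty)$ gives (2). Integrating over $[-k,0]$ gives (3). $\square$

### C.3 Proof of Theorem 5.4

Each $Y+\sqrt\tau Z$ is a smooth choice model. Its function $\Phi_\tau(\lambda)=\mathbb E\,\Phi(\lambda-\sqrt\tau Z)$ satisfies the heat equation $\partial_\tau\Phi_\tau=\frac12\partial_M\Phi_\tau$.

Let $\lambda_\tau\perp\mathbf 1$ solve $\nabla\Phi_\tau(\lambda_\tau)=-\eta$, and let $h(\tau)=\Phi_\tau(\lambda_\tau)+\langle\eta,\lambda_\tau\rangle$. By the implicit function theorem, $\lambda_\tau$ is smooth for $\tau>0$. It is continuous at $0$, by (5), uniqueness and the uniform convergence $\Phi_\tau\to\Phi$.

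The envelope theorem gives
$$h'(\tau)=\tfrac12\partial_M\Phi_\tau(\lambda_\tau).$$
Let $L$ and $b$ be as in Lemma B.3, for $\Phi_\tau$ at $\lambda_\tau$. Differentiating the equation for $\lambda_\tau$ gives $L\dot\lambda_\tau=-b/2$. Therefore
$$h''(\tau)=\tfrac14\partial_M^2\Phi_\tau+\tfrac12\langle b,\dot\lambda_\tau\rangle=\tfrac14\big(\partial_M^2\Phi_\tau-b^\top L^+b\big)\le0 .$$
Thus $h$ is concave, and $h(1)\le h(0)+h'(0+)$ is inequality (4). $\square$

### C.4 Proof of Proposition 5.5

Suppose first that $\xi$ takes finitely many distinct values $x^1,\dots,x^N$, with positive probabilities $\eta_a$. Write $\xi=x^J$. In both parts $\Pr[\xi=0]>0$, so we may take $x^1=0$.

Let $\zeta$ be a standard Gaussian vector independent of everything else, and put
$$Y_a=\langle t,x^a\rangle+\varepsilon\zeta_a .$$
This is a smooth choice model, and $\mathbb E\,Y_J=\mathbb E\langle t,\xi\rangle$. Choose $\lambda$ with $q(\lambda)=\eta$ and $\lambda_1=0$.

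**Step 1: part (a) with noise.** Apply Lemma 5.3 to each set $A_i=\{a:x_i^a\ne0\}$, obtaining $g^i$ and $T_i$.

Given $(t,S,\xi)$, draw independent variables $G_1,\dots,G_n$ as follows. The variable $G_i$ is a standard normal conditioned on $G_i>z_0$ if $i\in S$, and conditioned on $G_i\le z_0$ otherwise. Since $S$ is $\rho_0$-random, $(G_1,\dots,G_n)$ is a standard Gaussian vector independent of $Y$. Define
$$Z=\sqrt2\sum_iG_i\,g^i .$$
Its covariance is $2\sum_ig^i(g^i)^\top$, so Theorem 5.4 gives
$$H_{Y+Z}(\eta)\le H_Y(\eta)+\sum_iT_i.\tag{9}$$

On the other hand, $g^i_J\ne0$ implies $i\in S$. On that event $\mathbb E[G_i\mid t,S,\xi]=\sqrt2$. Hence $\mathbb E\,Z_J=2\sum_i\langle g^i,\eta\rangle=2\sum_iT_i$. Part 4 of Lemma B.1 gives
$$H_{Y+Z}(\eta)\ge\mathbb E\langle t,\xi\rangle+2\sum_iT_i.\tag{10}$$

Together, (9) and (10) give $H_Y(\eta)-\sum_iT_i\ge\mathbb E\langle t,\xi\rangle$. By (2),
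$$H_Y(\eta)-\sum_i\Big(\Phi(\lambda)-\mathbb E\max_{a\notin A_i}(Y_a-\lambda_a)\Big)\ge\mathbb E\langle t,\xi\rangle.\tag{11}$$

**Step 2: part (b) with noise.** Let $E$ be the given event and $\rho=e^{-k}$. Apply Lemma 5.3 to $A=\{2,\dots,N\}$. Since $\mathbb E\,Y_1=\lambda_1=0$, inequality (2) says that $\Phi(\lambda)\le T$.

Outside $E$ we have $J=1$, and $E$ is independent of $Y$. Integrate the inequality
$$Y_J\le\max_a(Y_a-\lambda_a+kg_a)+\lambda_J-kg_J$$
over $E$, and then use (3):
$$\mathbb E\langle t,\xi\rangle\le\rho\,\Phi(\lambda-kg)+\langle\eta,\lambda\rangle-kT\le\rho\,\Phi(\lambda)+\langle\eta,\lambda\rangle+(1-\rho-k)T .$$
The coefficient of $T$ is negative, so we may replace $T$ by $\Phi(\lambda)$. This gives
$$H_Y(\eta)-k\,\Phi(\lambda)\ge\mathbb E\langle t,\xi\rangle.\tag{12}$$

**Step 3: removing the noise.** Let $\varepsilon\to0$. The functions $\Phi$ converge uniformly to
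$$\Phi^0(\lambda)=\mathbb E\max_a(\langle t,x^a\rangle-\lambda_a).$$
By (5), the minimizers stay bounded. A subsequence converges to a minimizer $\lambda$ of $\Phi^0+\langle\eta,\cdot\rangle$. Put $u(t)=\max_a(\langle t,x^a\rangle-\lambda_a)$.

Ties have probability zero, because $t$ has a density. So $\Phi^0$ is differentiable, and its first-order condition says that $\nabla u(t)$ has the law of $\xi$. Consequently
$$\mathbb E\langle t,\nabla u(t)\rangle=\Phi^0(\lambda)+\langle\eta,\lambda\rangle=\lim H_Y(\eta).$$

The function $\max_{a\notin A_i}(\langle t,x^a\rangle-\lambda_a)$ is at most $u$ and does not depend on $t_i$. It is therefore at most $\inf_{t_i'}u(t_i',t_{-i})$. Also $\inf u\ge0$. The limits of (11) and (12) now prove (a) and (b) for finitely valued $\xi$.

**Step 4: general allocations.** Partition $K$ into finitely many Borel sets of diameter at most $1/j$, on each of which $\{i:x_i=0\}$ is constant. Obtain $\xi^j$ by replacing $\xi$ with a fixed representative of its set. Then $\xi^j$ satisfies the same hypothesis as $\xi$. Let $u^j$ be its potential, shifted so that $u^j(0)=0$.

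The functions $u^j$ are uniformly Lipschitz, so a subsequence converges locally uniformly to a convex function $u$. Limits of subgradients of $u^j$ are subgradients of $u$. Hence $\partial u(t)\cap K\ne\emptyset$ for every $t$, and $\nabla u^j\to\nabla u$ almost everywhere.

It follows that $\nabla u(t)$ has the law of $\xi$. In particular $\nabla u$ vanishes somewhere, so $u$ is bounded below and is a potential. By dominated convergence,
$$\mathbb E\langle t,\nabla u^j(t)\rangle\to\mathbb E\langle t,\nabla u(t)\rangle,\qquad\mathbb E\langle t,\xi^j\rangle\to\mathbb E\langle t,\xi\rangle .$$

For each $t_i'$ we have $u(t)-u(t_i',t_{-i})\le\liminf_jr_i^j(t)$. Taking the supremum gives $r_i\le\liminf_jr_i^j$. In the same way, $u-\inf u\le\liminf_j(u^j-\inf u^j)$. Fatou's lemma completes both parts. $\square$

### C.5 Proofs of Theorem 3.1 and Proposition 3.3

Let $\xi$ be the efficient allocation for a $\rho_0$-random set, as in Section 4. Take $u$ from Proposition 5.5(a), with $K=\mathcal X$. Since $\nabla u(t)$ and $\xi$ have the same law, $\mathbb E\,c(\nabla u(t))=\mathbb E\,c(\xi)$. By Lemma 5.1, mechanism (1) is truthful and has profit
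$$\mathbb E\langle t,\nabla u(t)\rangle-\sum_i\mathbb E\,r_i(t)+\mathbb E\,c(\xi)\ge\mathbb E\,w(\xi;t)=W(\rho_0).$$

For Proposition 3.3, let $\xi$ be the efficient allocation of the whole market on an independent event of probability $e^{-n}$, and let $\xi=0$ otherwise. Apply Proposition 5.5(b) with $k=n$, and use $r_i\le u-\inf u$. The same calculation gives profit at least $e^{-n}W(1)$. $\square$

### C.6 Proof of Theorem 3.2

Let $s$ have the law of $t$, and let $S$ be a $(1/e)$-random set independent of $s$. The pairs $\sigma_i=(s_i,\mathbf 1[i\in S])$ are independent. Let $\xi(\sigma)$ maximize $w(\cdot;s)$ on $\mathcal X_S$, and put $y_i(\sigma_i)=\mathbb E[\xi_i\mid\sigma_i]$. This vector is bounded and vanishes when $i\notin S$.

Apply Proposition 5.5(b) in $\mathbb R^m$, with $k=1$. We obtain a convex function $u_i$, normalized by $\inf u_i=0$, such that $\nabla u_i(t_i)$ has the law of $y_i(\sigma_i)$ and
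$$\mathbb E[\langle t_i,\nabla u_i(t_i)\rangle-u_i(t_i)]\ge\mathbb E\langle s_i,y_i(\sigma_i)\rangle=\mathbb E\langle s_i,\xi_i\rangle.\tag{13}$$

The mechanism works as follows.

- Given the report $t_i$, draw $\sigma_i$ from its conditional law given $y_i(\sigma_i)=\nabla u_i(t_i)$, independently across players. This is well defined on a type space of full measure.
- Allocate $\xi(\sigma)$.
- Charge player $i$ the amount $c_i(\xi_i)+\langle t_i,\nabla u_i(t_i)\rangle-u_i(t_i)$.

Under honest reporting, the $\sigma_i$ are independent and have their original laws. A player who reports $t_i'$ therefore has expected allocation $\nabla u_i(t_i')$. Her expected utility is
$$u_i(t_i')+\langle t_i-t_i',\nabla u_i(t_i')\rangle\le u_i(t_i).$$
Honest reporting gives $u_i(t_i)\ge0$, so the mechanism is Bayesian truthful. By (13), its profit is at least $\mathbb E\,w(\xi;s)=W(1/e)$. $\square$

### C.7 Proof of Proposition 3.4

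Let $\mathcal X=\{0,\mathbf 1\}$, $c_i=0$ and $v_0(\mathbf 1)=-C$. Let the types be independent exponentials of mean one, with sum $\Gamma$. The project needs every player, so
$$W(\rho)=\rho^n\,\mathbb E(\Gamma-C)_+ .$$
The virtual value of player $i$ is $t_i-1$. By Myerson (1981), every Bayesian truthful mechanism has profit at most $\mathbb E(\Gamma-n-C)_+$. As $C\to\infty$,
$$\mathbb E(\Gamma-C)_+\sim\frac{C^{n-1}e^{-C}}{(n-1)!}.$$
The ratio of the profit bound to $W(1)$ therefore tends to $e^{-n}$. $\square$

### C.8 Proof of Corollary 6.1

Fix $t$ and an efficient allocation $x$. Let $S$ be a $\rho$-random set, with $\rho=0.19$. By Theorem 3.1, it suffices to bound $W(\rho)$ from below.

**Part 1.** The allocation $x_S$ is feasible and has expected surplus $\rho\,w(x;t)$.

**Part 2.** Keep each transfer whose buyer and seller both lie in $S$. Each transfer is kept with probability $\rho^2$.

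Let $f$ be submodular with $f(\emptyset)=0$, and order the elements of a set $B$. For $R\subseteq B$, the value $f(R)$ is at least the sum over $R$ of the marginal values in that order. So if $R$ contains each element with probability $\rho^2$, then $\mathbb Ef(R)\ge\rho^2f(B)$. Apply this to each buyer's value and to the negative of each seller's cost. We get $W(\rho)\ge\rho^2W(1)\ge W(1)/28$.

**Part 3.** Put $\kappa=1/(2-\rho)$. The allocation $\kappa x_S$ is feasible, and its expected surplus is
$$\kappa\rho\Big(\langle t,x\rangle-\frac{\kappa(2-\rho)}2\sum_i\|x_i\|^2-\frac{\kappa\rho}2\Big\|\sum_ix_i\Big\|^2\Big)\ge\kappa\rho\,w(x;t).$$
Here $\kappa\rho>1/10$.

**Part 4.** By symmetry, $W(\rho)=\mathbb E\,W_{|S|}$. The sequence $W_k$ is nonnegative and nondecreasing. Hoeffding's inequality gives
$$\Pr[|S|<n/6]\le e^{-2n(0.19-1/6)^2}\le e^{-n/1000}.\qquad\square$$

## D Discussions

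**The exact rate** The main remaining question is whether dominant strategies attain the rate $1/e$. Proposition 3.3 shows that they do when every nonzero allocation involves all the players, since then $W(1/e)=e^{-n}W(1)$.

**The assumptions** Some condition on the prior is necessary. One buyer with an equal-revenue distribution has infinite expected surplus and yields finite revenue. We also assume that the platform's valuation does not depend on the types, whereas [PFM] permits such dependence. Our guarantees concern expected profit, and the mechanism may run a deficit on some profiles.

**Computation** The construction uses the prior and efficient allocations of submarkets. For finite $\mathcal X$ it is one convex minimization with at most $|\mathcal X|$ variables. We do not claim a running time or network size that is polynomial in $n$ and $m$.
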